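# SGD with a Small Learning Rate Learns Over-parameterized Networks that Provably Generalize Worse on Linearly Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brutzkus, Globerson, Malach and Shalev-Shwartz proved that hinge-loss SGD on a two-layer Leaky ReLU network of any width generalizes on linearly separable data. For margin $1/B$, leak slope $\alpha$ and $n$ samples, their bound scales as $B^2/(\alpha^2n)$, and it improves as the learning rate grows. We show that neither feature is an artifact of the analysis. We construct a noiseless distribution on which SGD with a small learning rate, started from a random initialization of any sufficiently wide network, reaches zero training loss with test error $\tilde\Omega(B^2/(\alpha^2n))$. This is the worst possible up to logarithms. For large learning rates, the worst-case error is $\tilde\Theta(B^2/(\alpha n))$. Thus a small learning rate squares the factor that the network loses to the Perceptron. In the construction, the data make the hidden layer compute and store the Fourier transform of the training sample.

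## 1 Introduction

Linearly separable data are one of the few settings in which SGD is known to generalize at every network width. Brutzkus et al. (2018) proved this for Leaky ReLU networks by bounding the number of updates and applying a compression bound. With learning rate $\eta$, their guarantee on the test error is

$$O\Big(\frac{B^2}{\alpha^2}\Big(1+\frac1\eta\Big)\frac{\log n}{n}\Big). \tag{1}$$

The Perceptron has expected error $O(B^2/n)$ on the same data. So (1) allows the network to lose a factor $1/\alpha^2$, which is $10^4$ for the common choice $\alpha=0.01$. The bound is also best as $\eta\to\infty$, which its authors point out as surprising.

Their lower bound counts updates on an adversarial sequence, and does not show that either effect appears in the test error. A small learning rate obviously causes more updates, but it is not obvious that it can produce a worse classifier.

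We show that it can, and we determine by how much. Up to logarithms, the worst-case loss relative to the Perceptron is $1/\alpha^2$ for small learning rates and $1/\alpha$ for large ones.

## 2 Problem Formulation

A distribution over examples $(x,y)\in\mathbb R^d\times\{\pm1\}$ is *$B$-separable* if, for some $w^*$ with $\|w^*\|\le B$, almost surely $\|x\|\le1$ and $y\langle w^*,x\rangle\ge1$. The training set consists of $n$ independent examples. Let $\sigma(z)=\max\{z,\alpha z\}$ with $0<\alpha<1$. The network is

$$N_W(x)=\frac1{2k}\sum_{i=1}^k\big[\sigma(\langle w_i,x\rangle)-\sigma(\langle u_i,x\rangle)\big].$$

A neuron is *active* on $x$ if its pre-activation is nonnegative. Its *slope* $\sigma'$ is then $1$, and otherwise it is $\alpha$. The *margin* of an example is $yN_W(x)$, and the example is *violated* if its margin is below $1$.

SGD on the hinge loss repeatedly draws a uniform training example. If the example is violated, it makes the *update*

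$$w_i\leftarrow w_i+\eta\,\sigma'(\langle w_i,x\rangle)\,yx,\qquad u_i\leftarrow u_i-\eta\,\sigma'(\langle u_i,x\rangle)\,yx .$$

The initial neurons are independent of the sample and have norm at most $1$. This is the setting of Brutzkus et al. with their choice $R=v=1/\sqrt{2k}$, after multiplying the first layer by $\sqrt{2k}$. The learning rate is unchanged. *Random initialization* means that the neurons are independent and uniform on the unit sphere.

SGD almost surely stops at zero training loss. The *test error* is the probability that the final network has margin at most $0$ on a fresh example.

We give the weights the inner product averaged over the $2k$ neurons. Then $\|W_0\|\le1$ and $|N_W(x)-N_{W'}(x)|\le\|x\|\|W-W'\|$. We write $L=1/\alpha$. In the proofs, $o(1)$ refers to $L\to\infty$ and $\tilde O$ hides powers of $\log L$.

## 3 Main Result

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $\alpha\le c$, $B\ge C\log(1/\alpha)$, $k\ge\alpha^{-C}$ and $n,d\ge B^2\alpha^{-C}$. There is a $B$-separable distribution such that, for every $\eta\le d^{-5}$, with probability at least $0.9$, SGD from random initialization stops at zero training loss with test error at least*

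$$\frac{c\,B^2}{\alpha^2\,n\,\log^{14}(1/\alpha)} .$$

The distribution does not depend on the width, the learning rate or the initial weights, and the order of the examples is random. Three simpler results complete the picture of the worst-case expected test error.

| Learning rate | Lower bound | Upper bound |
|---|---|---|
| $\eta\le d^{-5}$ | $\tilde\Omega(B^2/(\alpha^2n))$, Theorem 1 | $\tilde O(B^2/(\alpha^2n))$, Theorem 5 |
| $\eta\ge40/\alpha^2$ | $\tilde\Omega(B^2/(\alpha n))$, Theorem 4 | $5B^2/(\alpha n)$, Theorem 3 |

Theorem 3 already holds for $\eta\ge1/\alpha$. Hence, on the distribution of Theorem 1, changing only the learning rate lowers the expected test error by a factor $\tilde\Omega(1/\alpha)$.

Section 4 reviews earlier work. Sections 5 and 6 treat large and small learning rates, and Section 7 lists what remains open.

## 4 Related Work

Several papers extend the Perceptron argument of Brutzkus et al. Wang et al. (2019) bound the number of updates of a noise-injected SGD for ReLU networks. Frei et al. (2021) give upper bounds under label noise. Karhadkar et al. (2024) show that hinge-loss gradient descent ends with norm $O(B/\alpha)$, and Theorem 5 uses the same fact for SGD. Their test-error lower bounds concern Gaussian mixtures with flipped labels and leave a gap in $\alpha$. For noiseless data, the best published worst-case lower bound we know is $\Omega(B^2/n)$, which holds for every learner. It rests on the rare examples of Ehrenfeucht et al. (1989), which we also use.

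Li et al. (2019) prove a benefit of a large initial learning rate for a noisy gradient method on a particular data model. Our comparison is between worst-case rates of the unmodified algorithm.

The idea of making the iterates encode the sample and later decode it comes from stochastic convex optimization (Koren et al., 2022; Schliserman et al., 2024), where the loss is designed for this purpose. Abbe and Sandon (2020) make SGD emulate other algorithms by designing the architecture and the initialization. Here only the distribution can be chosen. Hadamard matrices appear in the capacity lower bound of Neyshabur et al. (2018), which does not involve training. We also use bent functions (Rothaus, 1976) and the classical representation of parity as an alternating sum of thresholds.

## 5 Large Learning Rates

### 5.1 Upper Bound

The next lemma is the argument of Brutzkus et al., with the slopes kept in the calculation.

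**Lemma 2.** *At all times $\|W\|\le1+(2L+\eta)B$. The number of updates is at most $LB\,(2+(2L+\eta)B)/\eta$.*

*Proof.* Let $\bar\sigma_t\ge\alpha$ be the average slope in update $t$, and let $P=\eta\sum_t\bar\sigma_t$. The update increases $\|W\|^2$ by at most $2\eta+\eta^2\bar\sigma_t$, so $\|W\|^2-1\le(2L+\eta)P$.

Let $W^*$ have $w_i=w^*$ and $u_i=-w^*$. Then $P\le\langle W-W_0,W^*\rangle\le B(\|W\|+1)$. Combining the two inequalities gives the first claim. The second follows because there are at most $LP/\eta$ updates. ∎

**Theorem 3.** *If $\eta\ge1/\alpha$, then for every width and every $B$-separable distribution the expected test error is at most $5B^2/(\alpha n)$.*

*Proof.* We use the standard leave-one-out argument (see Freund and Schapire, 1999). Run SGD on $n+1$ examples. By Lemma 2, at most $5LB^2$ of them cause an update. Deleting any other example and its draws leaves the output unchanged, and the output classifies that example correctly. Exchangeability gives the claim. ∎

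### 5.2 Lower Bound

**Theorem 4.** *There are absolute constants $c,C>0$ such that, for $\alpha\le c$, $B\ge C$ and $n,d\ge B^2\alpha^{-4}$, some $B$-separable distribution has the following property. For every width, every initialization and every $\eta\ge40/\alpha^2$, with probability at least $0.9$ the test error is at least $cB^2/(\alpha n\log(1/\alpha))$.*

Four updates make every neuron inactive on a cluster of rare examples and give the cluster the wrong sign. Undoing this at slope $\alpha$ takes $\Theta(1/\alpha)$ updates, during which the sampled members of the cluster are memorized. The proof is in Appendix A.1.

## 6 Small Learning Rates

### 6.1 Upper Bound

The divergence of (1) as $\eta\to0$ can be removed with known tools.

**Theorem 5.** *If $\eta\le1/\alpha$ and $n\ge2$, then for every width and every $B$-separable distribution the expected test error is $O(B^2\log^3n/(\alpha^2n))$.*

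*Proof.* By Lemma 2, $\|W\|\le4LB$. So $N_W$ lies in $4LB$ times the absolutely convex hull of the neurons of norm at most $1$. By contraction, this class has worst-case Rademacher complexity $\mathcal R_n\le8LB/\sqrt n$.

Theorem 1 of Srebro et al. (2010) applies to any loss with values in $[0,1]$ and $H$-Lipschitz derivative. It says that, with probability $1-\delta$, every predictor in the class with zero empirical loss has risk $O(H\mathcal R_n^2\log^3n+\log(1/\delta)/n)$. Apply it with $\delta=1/n$ to a smooth loss that equals $1$ at margins at most $0$ and vanishes at margins at least $1$. ∎

### 6.2 Lower Bound

We outline the proof of Theorem 1, which is given in Appendix A.2. It suffices to make $m\approx L^2$ rare examples behave as follows, with $B=O(\log L)$: the sampled ones end up fitted and the others end up misclassified.

Fitting them one at a time is too expensive. By the proof of Lemma 2, an average neuron travels a distance of only $\tilde O(L)$, while changing an output by $1$ takes distance at least $1$. The rare examples must therefore be fitted in superposition.

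We index the rare examples by subsets $j\subseteq[r]$, where $m=2^r$. Let $n_j$ be the multiplicity of example $j$ in the sample. The other examples make SGD carry out four tasks.

1. **Seeding.** Each $w$-neuron receives a frequency $I\subseteq[r]$, and becomes active on example $j$ exactly when $|I\cap j|$ is even.
2. **Encoding.** Because of this pattern, the rare updates add the $I$-th Fourier coefficient of the signed multiplicities to one coordinate of the neuron. Four *latch* examples round this tiny number to a sign, whose average over neurons is affine in the coefficient.
3. **Amplification.** *Pump* examples, each active on few neurons, grow all neurons to size about $L$ before they are fitted. The direction of growth depends on the sign.
4. **Decoding.** Averaging over the hidden layer inverts the Fourier transform. Up to logarithms, the output on example $j$ is $(L/\sqrt m)(n_j-\frac12)$.

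## 7 Conclusion

No test-error bound that holds for all widths and learning rates can improve on $B^2/(\alpha^2n)$ by more than logarithms, even with random initialization and random order. A large learning rate removes one factor of $1/\alpha$, and the other remains as $\eta\to\infty$.

We have not determined the worst case for $d^{-5}<\eta<40/\alpha^2$, and in particular for $\eta=1$. Theorem 1 needs polynomially large width, dimension and sample size, with a large exponent. It therefore describes the rate at small test error, and leaves open whether the error can be constant at $n\approx B^2/\alpha^2$.

## A Appendix

Both lower bounds use the following reduction. A *block* is a finite list of examples with prescribed expected multiplicities, separable by a vector of norm $B_0$. Place $\lfloor(B^2-1)/B_0^2\rfloor$ copies of it in orthogonal subspaces. Give each example probability equal to its expected multiplicity divided by $n$. Put the remaining mass on one more orthogonal unit vector with label $+1$. The result is $B$-separable, and updates on one copy do not affect the others.

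Suppose the block has $m\to\infty$ *rare* examples of expected multiplicity $1$. By Chebyshev's inequality, with probability $1-o(1)$ their total multiplicity is at most $2m$ and at least a quarter of them are missing from the sample.

Say that a copy *succeeds* if this happens and all its missing rare examples are misclassified at the end. If each copy succeeds with probability $1-o(1)$, then by Markov's inequality at least half do, with probability $1-o(1)$. The test error is then

$$\Omega\big(mB^2/(B_0^2\,n)\big). \tag{2}$$

### A.1 Missing Proofs for Section 5

#### A.1.1 Proof of Theorem 4

Let $m=\lfloor L/(200\ln L)\rfloor$, and let $\mathbf a,\mathbf a',\mathbf b,\mathbf b',\mathbf c,\nu_1,\dots,\nu_m$ be orthonormal. The examples are the following vectors divided by $2$.

| Vector | Label | Expected multiplicity |
|---|---|---|
| $\mathbf a$ | $+$ | $L^3$ |
| $\mathbf a'$ | $-$ | $L^3$ |
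| $x=\frac\alpha2\mathbf a+\mathbf b$ | $-$ | $L^2$ |
| $x'=\frac\alpha2\mathbf a'+\mathbf b'$ | $+$ | $L^2$ |
| $z_j=\mathbf b+\frac12\mathbf b'+\mathbf c+\nu_j$ | $+$ | $1$ |

A constant multiple of $\mathbf a-\mathbf a'-\mathbf b+\mathbf b'+2\mathbf c$ separates them. Measure the neurons in units of $\eta/2$ and evaluate the network on the listed vectors. Then the step size is $1$, the initial norms are at most $\alpha^2/20$, and the violation threshold is $4/\eta\le\alpha^2/10$.

With probability $1-o(1)$, both $\mathbf a,\mathbf a'$ are drawn before $x,x'$, and both of those before any $z_j$. The update on $\mathbf a$ fits it, and makes every $w$-neuron active and every $u$-neuron inactive on $x$. So $x$ is violated. Its update adds $-1$ to the $\mathbf b$-coordinate of each $w$-neuron and $\alpha$ to that of each $u$-neuron, and leaves $\mathbf a$ fitted. The primed examples do the same with $w$ and $u$ exchanged.

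After $t\le L/8$ rare updates, of which $t_j$ are on $z_j$, we have up to $O(\alpha^2)$

$$\langle w,z_j\rangle=-1+\tfrac\alpha2+\alpha(\tfrac94t+t_j),\qquad \langle u,z_j\rangle=-\tfrac12+\alpha-\alpha(\tfrac94t+t_j).$$

This follows by induction, since both quantities are negative and the four frequent examples keep margin $\Omega(\alpha)$. The margin of $z_j$ is therefore

$$\alpha^2\big(\tfrac94t+t_j-\tfrac{L+1}4+o(1)\big).$$

So there are at most $L/9+2$ rare updates, and every $z_j$ is violated while $t\le L/14$. The first $\lfloor L/14\rfloor$ rare updates are uniform over at most $2m$ sample points. With probability $1-o(1)$ they use each point at least three times.

Just before the last update we thus have $\frac94t+3-\frac{L+1}4\le\frac1{10}+o(1)$. After it, every $z_j$ with $t_j=0$ has negative margin. Now apply (2). ∎

### A.2 Missing Proofs for Section 6

#### A.2.1 Conventions

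Give each sample point an independent Poisson clock of rate $1/(\eta L^3)$, and process the point when its clock rings. This is the same algorithm, indexed by continuous time.

We specify an example by a *direction* $x$, a label $y$, a *length factor* $c_x$ and a *weight* $\pi$. The example is $c_xx$, and its expected multiplicity is $L^3\pi/c_x$. The empirical weight $\hat\pi$ is defined in the same way from the actual multiplicity. With probability $1-o(1)$, every expected multiplicity $\mathsf m\ge L^3$ in the block is attained up to a factor $1+\tilde O(\mathsf m^{-1/2})$. The *work* of a direction is $\eta c_x$ times its number of updates.

The dimension and total multiplicity of the block will be bounded by fixed powers of $L$. We choose the constant $C$ of Theorem 1 last. By Kolmogorov's maximal inequality, with probability $1-o(1)$ the following holds for all directions of the block and all intervals in $[0,41L]$: the number of rings, multiplied by $\eta c_x$, is within $\eta^{1/3}$ of $\hat\pi$ times the length of the interval.

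So over an interval of length $t$, a direction that stays violated displaces a $w$-neuron by $t\hat\pi\bar\sigma yx$, where $\bar\sigma$ is an average of the neuron's slopes. For a $u$-neuron the sign is reversed. Any direction displaces a neuron by at most $t\hat\pi\|x\|$. These statements have total error at most $\eta^{1/4}\le d^{-5/4}$ on every interval, and we use the word *velocity* in this sense.

A neuron's *pattern* is the list of signs of its pre-activations. Every gap and every speed on which we rely is at least $L^{-C'}d^{-1/2}$ and $L^{-C'}$, respectively, with $C'$ independent of $C$. The errors above are therefore negligible, and we omit them. We use two consequences.

- *Persistence.* If the velocity under a pattern moves each pre-activation away from zero, the pattern persists. To see this, consider the first sign change.
- *Crossing.* Suppose one pre-activation reaches zero while the others have a gap, and its velocity has the same sign for both slopes. Then it crosses zero, and the neuron moves by at most $1/d$ in the meantime.

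#### A.2.2 A Stopping Lemma

The first lemma is a Fejér-type argument. It shows that nearly fitted examples are finished off with little movement.

**Lemma 6.** *Let $\mathcal P$ be a set of training examples in a subspace $U$, and let $X(t)$ be the weights projected on $U$. Let $\eta\le\delta\le1/8$, $\varrho\ge4\delta\|X(t_0)\|$ and $\Gamma=4\varrho^2/\delta+\varrho$. Suppose that:*

1. *at time $t_0$, all margins in $\mathcal P$ are at least $1-\delta$;*
2. *at time $t_0$, all but a fraction $\delta/\Gamma$ of the neurons have all pre-activations on $\mathcal P$ larger than $\Gamma$ in absolute value;*
3. *the updates outside $\mathcal P$ during $[t_0,t_1]$ satisfy $\sum\eta\|\mathrm{proj}_Ux\|\le\varrho$.*

*Then $\|X(t_1)-X(t_0)\|\le3\varrho$.*

*Proof.* Let $X^\dagger=(1+4\delta)X(t_0)$ and $R=\|X-X^\dagger\|$, so that $R(t_0)\le\varrho$. Let $\Phi$ be $\eta$ times the number of updates on $\mathcal P$ since $t_0$. We show by induction that $R\le2\varrho$ and $\Phi\le4\varrho^2/\delta$.

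Under this hypothesis, each projected neuron has moved by at most $\Gamma$. Consider an update $X\leftarrow X+\eta g$ on $\mathcal P$. A neuron whose slope differs from its slope at $t_0$ had pre-activation at most $\Gamma$ in absolute value at $t_0$. Hence $\langle g,X(t_0)\rangle\ge1-2\delta$, and so $\langle g,X^\dagger\rangle\ge1+\delta$. Since $\langle g,X\rangle<1$ and $\|g\|\le1$, the update decreases $R^2$ by at least $2\eta\delta-\eta^2\ge\eta\delta$.

The other updates increase $R$ by at most $\varrho$ in total, and hence $R^2$ by at most $3\varrho^2$. Thus $R\le2\varrho$ and $\delta\Phi\le4\varrho^2$ continue to hold. ∎

#### A.2.3 A Seeding Lemma

The second lemma turns the random initialization into a small multiple of any prescribed one. Let $M=L^{20}$, $\varepsilon=M^{-60}$ and $s=\varepsilon^2$.

**Lemma 7.** *Consider a block in a space $V$, with dimension and total expected multiplicity at most $M$ and with $B_0=O(\log L)$. Let $\theta_0,\dots,\theta_K\in V$ have norm at most $M$, where $K\le M$. One can add examples in a larger space $V\oplus V'$, keeping $B_0=O(\log L)$ and keeping the dimension and total expected multiplicity polynomial in $L$, so that the following holds with probability $1-o(1)$.*

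1. *After time $t_0=60\varepsilon^3$, the added examples never change the projections on $V$.*
2. *At time $t_0$, apart from a fraction $1/M$ of the neurons, each $u$-neuron projects to within $s/M$ of $s\theta_0$, and each $w$-neuron projects to within $s/M$ of $s\theta_i$ for its class $i\in[K]$.*
3. *Each class contains a fraction $1/K\pm1/M$ of the $w$-neurons.*

*Proof.* We add *drivers* of weight $\varepsilon^{-3}$, which sort the neurons into classes. We also add $K+1$ *probes* of weight $\varepsilon^{-2}$, which write the targets. In this proof we measure time in units of $\varepsilon^3$. The weights become $1$ and $\varepsilon$, with relative errors at most $\varepsilon$. These errors and the probes perturb velocities in $V'$ by $O(M\varepsilon)$.

**Drivers.** Let $q=\lceil2\log_2M\rceil$. The space $V'$ consists of $q$ orthogonal planes and three further orthonormal vectors $\mathbf d_+,\mathbf d_-,\mathbf d_0$. Plane $l$ contains two positive drivers $a_{l,+},a_{l,-}$, which are unit vectors at angle $120^\circ$. The remaining drivers are $\mathbf d_\pm$, with labels $\pm1$.

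Write $h_\pm$ for a neuron's pre-activations in one plane. Call the neuron *regular* if initially:

- its projection on $V\oplus V'$ has norm at most $\varepsilon^3$;
- in each plane, its projection has length at least $\sqrt{\varepsilon/d}$ and makes an angle at least $\sqrt\varepsilon$ with the lines $h_+=0$, $h_-=0$ and $h_+=h_-$.

With probability $1-o(1)$, all but a fraction $M\sqrt\varepsilon$ of the neurons are regular. We follow the regular neurons while all drivers are violated.

For a $w$-neuron, the velocity of $(h_+,h_-)$ is $(\frac12,\frac12)$ if both are active, and $(1-\frac\alpha2,\alpha-\frac12)$ if only the first is. These patterns, and the mirror image of the second, persist.

If neither is active, the velocity is $(\frac\alpha2,\frac\alpha2)$, and the larger one crosses first. Indeed, if the planar length is $R$, the initial difference is $\Omega(\sqrt\varepsilon R)$, and it changes by only $O(M\varepsilon LR)$ before the crossing.

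Set $E_l=1,0,-1$ according to whether $a_{l,+}$ alone, both drivers, or $a_{l,-}$ alone end up active. The initial angles are independent and uniform. So, with probability $1-o(1)$, the empirical law of $(E_l)_l$ is within $O(M\sqrt\varepsilon)$ in total variation of the product law with probabilities $(\frac5{12},\frac16,\frac5{12})$.

For a $u$-neuron, $h_++h_-$ falls at speed at least $\alpha/2$. Once it is below $-\varepsilon^3$, either pre-activation falls at speed at least $\alpha/3$ whenever it exceeds $-\varepsilon^3$, because the other is then negative. So both are permanently negative after time $O(L^2\varepsilon^3)$. The coordinates along $\mathbf d_\pm$ are monotone under the drivers and settle their signs within the same time.

Thus, for $t\le60$, a regular neuron projects on $V'$ to $tv+O(M\varepsilon)$, where $v$ is the following ideal velocity.

- For a $w$-neuron, $v$ is $\mathbf d_+-\alpha\mathbf d_-$ plus, in each plane, $a_{l,+}+\alpha a_{l,-}$, $a_{l,+}+a_{l,-}$ or $\alpha a_{l,+}+a_{l,-}$, for $E_l=1,0,-1$ respectively.
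- For a $u$-neuron, $v=\mathbf d_--\alpha\mathbf d_+-\alpha\sum_l(a_{l,+}+a_{l,-})$.

Under the product law, the margins of the driver directions grow at rate $\frac14+O(\alpha)$ or $\frac12+O(\alpha)$. Choose the length factors so that all ideal margins equal $t/60$. The actual margins are then $t/60+o(\varepsilon^{1/3})$. So all drivers do remain violated until $t'=60(1-\varepsilon^{1/3})$.

**Probes.** Let

$$\mathbf x=\frac2{3(1-\alpha)}\sum_{l=1}^q3^{-l}(a_{l,+}-a_{l,-}).$$

Then $\langle v,\mathbf x\rangle$ equals $Q=\sum_l3^{-l}E_l$ for $w$-neurons and $0$ for $u$-neurons. The atoms of $Q$ have mass at most $M^{-2}$. Choose $K-1$ thresholds $\vartheta\in(-\frac12,\frac12)$, all odd multiples of $3^{-q}/2$, that split its law into $K$ classes of mass $1/K\pm2M^{-2}$.

For each threshold take the positive probe $|\vartheta|\mathbf d_+-\operatorname{sign}(\vartheta)\mathbf x$. Take two more probes $\mathbf d_\pm/2$ with labels $\pm1$. To probe $p$, with label $y_p$, add $y_p\mathbf d_0/2$ and a vector $\mathbf m_p\in V$ of norm $O(M^2\varepsilon)$, chosen below. The length factors are $1$.

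A constant multiple of $\mathbf d_0+\mathbf d_+-\mathbf d_-+\sum_l(a_{l,+}+a_{l,-})$, added to the original separator, separates the enlarged block. By Lemma 2, the vector $\mathbf m_p$ never affects the probe's margin by more than $M^3\varepsilon$.

The ideal margin of probe $p$ is $t/t_p$ for some $t_p\in[1,20]$. For a threshold probe, this holds because the growth rate is at least $\frac12\mathbb E\sigma(Q)\ge\frac5{72}(1-\alpha)$. Therefore the probe's work up to time $t'$ is $\varepsilon(t_p+O(\varepsilon^{1/3}))$.

Ideal pre-activations on probes have size at least $\alpha3^{-q}t/2$. So after time $\varepsilon^{1/3}$, regular neurons have their ideal slopes $\sigma'_{i,p}$, where $i$ is the class and $i=0$ stands for the $u$-neurons. Choose the $\mathbf m_p$ to solve

$$\varepsilon\sum_pt_py_p\sigma'_{i,p}\mathbf m_p=s\theta_i\quad(i\in[K]),\qquad-\varepsilon\sum_pt_py_p\sigma'_{0,p}\mathbf m_p=s\theta_0 .$$

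Consecutive classes differ in the slope of exactly one probe. Subtracting their equations determines that probe's vector, which has norm $O(M\varepsilon)$. The last two vectors, scaled by $\varepsilon t_p$, solve a system with matrix $\left(\begin{smallmatrix}1&-\alpha\\-\alpha&1\end{smallmatrix}\right)$. They have norm $O(M^2\varepsilon)$.

The resulting error in a regular neuron's projection on $V$ is $O(M^3\varepsilon^{7/3})$. The initialization and the original examples add $O(M\varepsilon^3)$. Both are $o(s/M)$.

Finally, apply Lemma 6 to the drivers at time $t'$, with $\delta=2\varepsilon^{1/3}$ and $\varrho=4\delta\|X(t')\|$. Here $\Gamma=O(q\delta)$, while regular neurons have pre-activations of size $\Omega(\alpha)$. Until the next probe update, the weights in $V'$ therefore move by $o(1)$, and all probe margins stay above $2$. So there is no further probe update. ∎

#### A.2.4 The Block for Theorem 1

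Let $r$ be the largest even integer with $2^rr^{12}\le L^2$. Set

$$m=2^r=\Theta(L^2/r^{12}),\quad \mu=r^{-2},\quad\Lambda=L^{3/4},\quad\rho=L^{-17/8},\quad\kappa=\sqrt m/L^3,\quad T=40L .$$

Let $G\in[rL,2rL]$ be a multiple of $(2r+2)2^{r/2}$. Assign to each $g\in[G]$ a subset $I_g$ of the first half of $[r]$. Assign to each $h\in[G]$ a subset $I'_h$ of the second half, together with a level $\ell_h$ from the multiset $\{0,1,1,2,2,\dots,r,r,r+1\}$. In both assignments, use all possibilities equally often. Write

$$I=I_g\cup I'_h,\qquad\tau_h=(-1)^{\ell_h},\qquad\chi_I(j)=(-1)^{|I\cap j|}.$$

The space $U$ has orthonormal basis $\mathbf a,\mathbf b,\mathbf e,\mathbf e_0,\dots,\mathbf e_r$ and $\xi_h,\xi'_g,\xi''_g$ for $g,h\in[G]$. The space $V$ adds orthonormal vectors $\mathbf c,\zeta,f_+,f_-$, and $\nu_j$ for each nonempty $j\subseteq[r]$.

**Pump.** Define the vectors

$$\phi_h=\mu\Big((1-2\ell_h)\mathbf e_0+2\sum_{l\in I'_h}\mathbf e_l\Big),\qquad\psi_g=\mu\Big(\xi''_g+2\sum_{l\in I_g}\mathbf e_l\Big),$$

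which have norm $O(1/r)$. The pump directions are as follows, with $\varsigma=\pm1$.

| Direction | Label | Weight |
|---|---|---|
| $\gamma\mathbf a+\mathbf b$ | $+$ | $2G+\frac32L$ |
| $p_h=\gamma\mathbf a+\mathbf b+8\xi_h+\phi_h$ | $+$ | $1$ |
| $q_h=-\gamma\mathbf a+\mathbf b+\xi_h$ | $-$ | $5$ |
| $p_{g,\varsigma}=\gamma\mathbf a+\mathbf b+\varsigma(2\xi'_g+\mu\mathbf e)+\psi_g$ | $+$ | $1$ |

Their total weight is $\Pi=10G+\frac32L$. We set $\gamma^2=L/(4\Pi)=\Theta(1/r)$.

Let $D=\alpha\sum\pi yx$, summed over the pump. Its coordinates along $\mathbf a$ and $\mathbf b$ are $1/(4\gamma)$ and $3/2$, and $\|D\|=O(\sqrt r)$. For every pump direction $x$ with label $y$,

$$\langle D,x\rangle=\tfrac32+\tfrac y4+o(1). \tag{3}$$

A $u$-neuron that is inactive on the whole pump has ideal velocity $-D$. A $w$-neuron that is active exactly on $p_h,q_h,p_{g,\varsigma}$ has ideal velocity $v_{g,h,\varsigma}=D+(1-\alpha)(p_h-5q_h+p_{g,\varsigma})$, and

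$$\langle v_{g,h,\varsigma},x\rangle=-\tfrac32+\tfrac y4+\langle3\xi_h+2\varsigma\xi'_g,x\rangle+o(1). \tag{4}$$

This exceeds $1$ on the three active directions and is below $-1$ on all others. So both patterns persist while the pump is violated.

If the $w$-neuron is also active on $p_{g,-\varsigma}$, the right side of (4) is replaced by

$$-\tfrac12+\tfrac y4+3\langle\xi_h,x\rangle+o(1). \tag{5}$$

Then the two pre-activations on $p_{g,\pm}$ fall at speed $\frac14+o(1)$, and all others move away from zero.

Let $N_*$ be the network whose $w$-neurons are uniform over the $v_{g,h,\varsigma}$ and whose $u$-neurons equal $-D$. Each pump direction is active on a fraction at most $1/G=o(\alpha)$ of its neurons. By (3) and (4), $yN_*(x)=(1+o(1))\alpha/4$. Give $x$ the length factor $1/(TyN_*(x))=\frac1{10}+o(1)$. Then all pump examples have norm below $1$, and margin exactly $1$ under $TN_*$.

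**Latch.** For $\omega,\tau\in\{\pm1\}$, take the positive direction

$$\lambda_{\omega,\tau}=f_\tau+2\omega(\zeta+\tau\rho\mathbf e),$$

with weight $\Lambda$ and length factor $1/3$.

**Rare examples.** Identify $j\subseteq[r]$ with its indicator vector and let $\beta_j=(-1)^{j_1j_2+\dots+j_{r-1}j_r}$. This function is bent: $|\sum_{j\subseteq[r]}\beta_j\chi_I(j)|=\sqrt m$ for every $I$. For $j\ne\emptyset$, take the positive direction

$$z_j=\mathbf c+\nu_j+\beta_j(\zeta+\mathbf e)+\mathbf e_0+\sum_{l\in j}\mathbf e_l+a_j\mathbf a+b_j\mathbf b,$$

with length factor $1/r$ and expected multiplicity $1$.

To define the scalars $a_j,b_j$, put

$$A_{g,h,j}=2|I\cap j|-2\ell_h+1,\qquad\Delta=\frac{(1-\alpha)^2}{4r(r+1)\sqrt m},\qquad H_j=(1-\alpha)\mu\Big(\mathbb E_{g,h}\,\sigma(A_{g,h,j})+\frac\Delta2\Big).$$

We have $0<H_j=O(1/r)$. Positivity holds because level $0$ contributes $\Omega(1/r)$ to the expectation, while the negative terms contribute $O(\alpha r)$. Choose $a_j,b_j$ so that

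$$\langle-D,z_j\rangle=H_j=(1-\alpha)(7\gamma a_j-3b_j).$$

The first equation reads $a_j/(4\gamma)+\frac32b_j=O(1)$, so the system has a solution with $a_j=O(\gamma)$ and $b_j=O(1)$. In particular $\|z_j\|=O(\sqrt r)$. These choices give

$$\langle v_{g,h,\varsigma},z_j\rangle=(1-\alpha)\mu\,(A_{g,h,j}+\varsigma\beta_j). \tag{6}$$

A constant multiple of $\mathbf a/\gamma+r\mathbf c+f_++f_-$ separates all these examples, so $B_0=O(r)$.

**Seeds.** Complete the block by Lemma 7 with $\theta_0=-\mathbf b$. The classes are the triples $(g,h,\vartheta)$, where $\vartheta$ ranges over $\lceil L^5\rceil$ equally spaced points from $-1$ to $1$. With $\tau=\tau_h$, their targets are

$$\theta_{g,h,\vartheta}=-\mathbf b+2\xi_h+\frac2\mu\xi''_g-2\alpha\Lambda f_\tau-Lf_{-\tau}+\kappa\vartheta\zeta+L\sum_{j\ne\emptyset}\chi_I(j)\nu_j .$$

#### A.2.5 Proof of Theorem 1

We show that one copy of the block succeeds with probability $1-o(1)$. Let $n_j$ be the multiplicity of rare example $j$, and let

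$$\hat n(I)=\sum_{j\ne\emptyset}n_j\beta_j\chi_I(j).$$

This is a sum of $n$ independent variables in $[-1,1]$, with total variance at most $m$ and mean at most $\sqrt m+1$ in absolute value. By Bernstein's inequality and a union bound, with probability $1-o(1)$ all $|\hat n(I)|$ are $O(\sqrt{rm})$. We condition on this and on the earlier high-probability events, and restart time at the time $t_0$ of Lemma 7.

By Lemma 2 applied to the copy, $\eta$ times its number of updates is $\tilde O(L^2)$. So every neuron's projection on the copy always has norm $\tilde O(L^2)$. We will discard a fraction $O(L^{-5})$ of the neurons, including those excepted in Lemma 7, and call the others *good*. Discarded neurons contribute only $\tilde O(L^{-3})$ to any output.

**Step 1: Encoding.** During $[0,5s]$ all outputs on $V$ are $o(1)$, so all examples in $V$ are violated. Good $u$-neurons start inactive on the pump and remain so.

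Consider a $w$-neuron of class $(g,h,\vartheta)$ and write $\tau=\tau_h$. On the pump it starts active exactly on $p_h,q_h,p_{g,+},p_{g,-}$. It is inactive on the latch. Its pre-activations on $z_j$ and on $\lambda_{\pm,-\tau}$ start at $(\chi_I(j)+o(1))Ls$ and $-(1+o(1))Ls$. They move at speed $O(\Lambda)=o(L)$, so their signs stay fixed during $[0,5s]$.

The rare examples therefore contribute

$$\frac1{rL^3}\Big(\frac{1+\alpha}2\hat n(\emptyset)+\frac{1-\alpha}2\hat n(I)\Big)$$

to its velocities along both $\zeta$ and $\mathbf e$. While the neuron is inactive on the latch, the four latch contributions along $\zeta$ cancel up to a sampling error $\tilde O(L^{-17/8})=o(\kappa)$. This error is the same for all such neurons. So the velocity along $\zeta$ is $\kappa Y_I$, where

$$Y_I=Y_*+\frac{1-\alpha}{2r\sqrt m}\,\hat n(I)=o(1) \tag{7}$$

and $Y_*$ does not depend on the neuron. The velocity along $\mathbf e$ is $\tilde O(L^{-3/2})$, because the contributions of each pair $p_{g',\pm}$ cancel up to sampling error.

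Write $\langle w,\lambda_{\pm,\tau}\rangle=F\pm2Z$, where $F=\langle w,f_\tau\rangle$ and $Z=\langle w,\zeta+\tau\rho\mathbf e\rangle$. Up to the seed error $O(s/M)$:

- $F$ starts at $-2\alpha\Lambda s$ and has velocity $2\alpha\Lambda(1+\tilde O(L^{-3/2}))$;
- $Z$ starts at $s\kappa\vartheta$ and has velocity $\kappa(Y_I+\tilde O(L^{-3/2}))$.

These velocities are constant until a crossing, and depend only on the sample and on $(g,h)$. Extrapolated to the time $(1+\tilde O(L^{-3/2}))s$ at which $F$ vanishes, $Z$ equals $s\kappa(\vartheta+Y'_{g,h})$, where $Y'_{g,h}=Y_I+\tilde O(L^{-3/2})$.

Discard the classes with $|\vartheta+Y'_{g,h}|\le L^{-5}$. There are $O(1)$ of them for each $(g,h)$. Since $\kappa=o(\alpha\Lambda)$, every remaining neuron first crosses on $\lambda_{\omega,\tau}$, where

$$\omega=\operatorname{sign}(\vartheta+Y'_{g,h}).$$

This happens at time $(1+o(1))s$, when its pre-activation on $\lambda_{-\omega,\tau}$ is still $-\Omega(s\kappa L^{-5})$. From then on, these two pre-activations have velocities $(5+o(1))\Lambda$ and $-(3+o(1))\Lambda$.

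Now let $E=\langle w,2\xi'_g+\mu\mathbf e\rangle$, which is half the difference of the pre-activations on $p_{g,\pm}$. Before the crossing, its velocity is $\tilde O(L^{-3/2})$. After it, the latch adds $(2+o(1))\omega\tau\mu\Lambda\rho$, which has size $\tilde\Theta(L^{-11/8})$ and dominates.

By (5), both pre-activations on $p_{g,\pm}$ fall from about $s$ and approach zero at time $(4+o(1))s$. By then $E$ has sign $\varsigma=\omega\tau$ and size $\tilde\Theta(sL^{-11/8})$. So $p_{g,-\varsigma}$ reaches zero first. It crosses, since both (4) and (5) are negative on it. The neuron now has the persistent pattern of $v_{g,h,\varsigma}$.

Averaging over the grid of $\vartheta$, we obtain for the good neurons

$$\mathbb E[\varsigma\mid g,h]=\tau_hY_I+\tilde O(L^{-3/2}). \tag{8}$$

The sign $\tau_h$ has mean zero and is independent of $(g,I)$. Hence the distributions of $h$ and of $(g,\varsigma)$ are each uniform up to factors $1+\tilde O(L^{-3/2})$. Also, each value of $\omega$ is taken by at least a third of the $w$-neurons.

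**Step 2: Amplification.** Whatever the latch and the rare examples do, they change the velocities of the pump pre-activations by $o(1)$. So for $t\le T$, as long as all pump examples are violated, good neurons keep their patterns. Their projections on $U$ are

$$t\,v_{g,h,\varsigma}+O(r^{-12})\qquad\text{or}\qquad-tD+O(r^{-12}). \tag{9}$$

Here sampling errors contribute $\tilde O(TL^{-3/2})$, the latch contributes $O(T\Lambda\rho)=O(L^{-3/8})$, and the rare examples contribute at most $2mT/L^3\le80r^{-12}$.

For a fixed pump direction $x$, the value $\langle v_{g,h,\varsigma},x\rangle$ depends only on $h$ or only on $(g,\varsigma)$. So only the nearly uniform marginals from Step 1 enter its output. Moreover, the average slope on $x$ is $O(\alpha)$. Every pump margin is therefore $t/T+O(\alpha r^{-12})$.

Let $\delta=\alpha r^{-11}$ and $T'=(1-\delta/2)T$. All pump examples stay violated until $T'$, and at that time their margins are at least $1-\delta$.

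Let $T''\le\infty$ be the time of the first rare update after $T'$. Apply Lemma 6 to the pump on $[T',T'')$ with $\varrho=r^{-10}$. Its hypotheses hold for the following reasons.

- We have $\|X(T')\|=O(L\sqrt r)$, so $4\delta\|X(T')\|\le\varrho$.
- We have $\Gamma=\Theta(Lr^{-9})$, while good neurons have pre-activations of size at least $L$. The discarded fraction is below $\delta/\Gamma=\tilde\Theta(L^{-2})$.
- The latch updates contribute at most $\rho\cdot\tilde O(L^2)\le\varrho$.

Hence, throughout $[T',T'')$, the weights in $U$ stay within $3r^{-10}$ of their value at $T'$.

**Step 3: The latch stays bounded.** We show that before $T''$, all good neurons have $\zeta$-coordinate $O(1)$. In this period the rare examples move each neuron by $o(1)$ in total. The term $\rho\langle\cdot,\mathbf e\rangle$ in a latch pre-activation is always $\tilde O(\rho L^2)=o(1)$.

The latch examples are all violated until time $t_1=1/(100\Lambda)$. On $[5s,t_1]$, consider a good $w$-neuron that chose $\omega$. Its two pre-activations on $\lambda_{\omega,\pm}$ rise at speed at least $3\Lambda$, and its two on $\lambda_{-\omega,\pm}$ fall at speed at least $2\Lambda$. At $t_1$ all four have size at least $1/60$.

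Let $\Phi_\omega$ be the total work of $\lambda_{\omega,\pm}$ after $t_1$, and consider the period in which $\Phi_+,\Phi_-\le8$. For a neuron that chose $\omega$, updates on $\lambda_{\omega,\pm}$ move all four pre-activations away from zero. Everything else changes them by $o(1)$. So its pattern persists, and its pre-activations on $\lambda_{\omega,\pm}$ are at least $3\Phi_\omega$.

For a good $u$-neuron, the coordinates along $f_\pm$ start at $o(1)$ and only decrease. Once $|\langle u,\zeta\rangle|$ exceeds a suitable $o(1)$ bound, the neuron is therefore inactive on the two latch directions that increase it. Hence $|\langle u,\zeta\rangle|=o(1)$, and its latch pre-activations are at most $o(1)$.

The examples $\lambda_{\omega,\pm}/3$ thus have margin at least $\frac13\cdot\frac12\cdot\frac13\cdot3\Phi_\omega-o(1)=\Phi_\omega/6-o(1)$. So neither $\Phi_\omega$ ever exceeds $7$, which proves the claim.

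**Step 4: Decoding.** Fix a time in $[T',T'')$. Good neurons have coordinates $o(1)$ along $\mathbf c$ and $\nu_j$, and $O(1)$ along $\zeta$. Also $T-T'=O(r^{-11})$. By (6), (9) and Step 2,

$$N_W(z_j)=\frac T2\Big((1-\alpha)\mu\,\mathbb E\,\sigma(A_{g,h,j}+\varsigma\beta_j)-H_j\Big)+O(1).$$

Since $A=A_{g,h,j}$ is an odd integer, $\sigma$ is linear on $[A-1,A+1]$. Therefore $\sigma(A+\varsigma\beta_j)=\sigma(A)+\varsigma\beta_j\sigma'(A)$. Using (8) and the definition of $H_j$,

$$N_W(z_j)=\frac T2(1-\alpha)\mu\Big(\beta_j\,\mathbb E_{g,h}\big[\tau_hY_I\,\sigma'(A)\big]-\frac\Delta2\Big)+O(1). \tag{10}$$

We average first over the level. We have $\sigma'(A)=\alpha+(1-\alpha)\mathbf 1[\,|I\cap j|\ge\ell_h]$. The multiset of levels splits into the pairs $\{\ell,\ell+1\}$ for $0\le\ell\le r$. In the alternating sum, only the pair with $\ell=|I\cap j|$ survives, so

$$\mathbb E[\tau_h\sigma'(A)\mid I]=\frac{1-\alpha}{2r+2}\,\chi_I(j).$$

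We then average over $I$. Since $j\ne\emptyset$, the constant $Y_*$ in (7) drops out, and Fourier inversion gives

$$\mathbb E_I[\chi_I(j)Y_I]=\frac{1-\alpha}{2r\sqrt m}\,\beta_jn_j .$$

Substituting into (10),

$$N_W(z_j)=\frac T2(1-\alpha)\mu\Delta\Big(n_j-\frac12\Big)+O(1).$$

The coefficient is $(5+o(1))L/(r^4\sqrt m)\ge4r^2$. So the example $z_j/r$ has margin at least $r$ if it is in the sample, and at most $-r$ if it is not.

In particular, no sampled rare example is violated during $[T',T'')$, which forces $T''=\infty$. The same margins therefore hold for the final network, and the copy succeeds. By (2), with $m=\Theta(L^2/r^{12})$ and $B_0=O(r)$, the test error is $\Omega\big(B^2L^2/(r^{14}n)\big)$. Since $r=\Theta(\log(1/\alpha))$, this proves Theorem 1. ∎
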